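# Can a Network Have Long Memory without Fine Tuning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. (2020) proposed that a long memory network should weight its past inputs like $k^{-1-d}$, with $0<d<1/2$. Such decay alone does not give the generated series long memory: a linear filter also needs a gain of exactly one. We prove that normalization can replace this exact tuning. For every $d\in(0,1/2)$ we give an explicit bounded, rotation-equivariant recurrent network whose Jacobians are at most $k^{-1-d+o(1)}$. Its unique stationary output has partial sums with variance $n^{1+2d+o(1)}$, and this remains true when each of its gains, thresholds and time constants is changed by an arbitrary bounded factor. Conversely, every bounded network with Jacobians $O(k^{-\alpha})$, $\alpha>3/2$, has autocovariances $O(k^{-\alpha})$, however strong its feedback. Thus $3/2$ is the critical decay exponent for long memory.

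## 1 Introduction

Long memory has two meanings in sequence modeling. For a time series, it means that the autocovariances are not summable. For a network, it means that distant inputs retain an influence on the output. Zhao et al. (2020) formalized the second meaning as polynomial decay of the weights, added a fractional filter to the RNN and the LSTM, and checked this decay after linearizing the networks.

Does a nonlinear network with such weights generate long memory? The linear case is discouraging. A fractional ARIMA process has long memory because its autoregressive coefficients sum to exactly one. Multiply them by $0.999$ and the decay is unchanged, but the long memory is gone. Estimated or rounded weights cannot be expected to satisfy an exact identity.

We show that a nonlinear network can meet this condition by itself. The main contributions are the following.

- We construct a bank of normalized moving averages that generates long memory with any prescribed parameter $d$. Each weight has to be correct only up to a constant factor (Theorem 2). This is our main result.
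- We prove that bounded networks whose Jacobians decay faster than $k^{-3/2}$ always have short memory, with the optimal covariance bound (Theorem 1).
- Together these show that the boundary $d=1/2$ in the definition of Zhao et al., which was borrowed from linear models, is also the exact boundary for bounded nonlinear networks.

### 1.1 Related Work

**Long memory autoregressions.** Fractional ARIMA models (Hosking, 1981), integrated AR($\infty$) models (Giraitis et al., 2018) and the urn of Hammond & Sheffield (2013) all rely on coefficients that sum to one. Song (2026) determines how many linear states are needed to forecast such processes.

**Symmetry and slow dynamics.** It is a classical idea in physics that a continuous symmetry protects a slow Goldstone mode. Iqbal et al. (2026) and Mo (2026) apply it to neural networks. McClain et al. (2026) obtain long time scales without tuning through a dynamical feedback gain. We use the same principle. A single protected mode diffuses under noise and is eventually forgotten, so the new task is to make each mode sustain a slower one. We know of no earlier proof of untuned long memory for a bounded autoregression with summable Jacobians. Our multiscale design is inspired by the non-uniqueness examples of Bramson & Kalikow (1993), Hulse (2006) and Berger et al. (2018).

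**Chains with infinite memory.** The usual conditions for weak dependence are a contraction (Fernández & Maillard, 2005; Doukhan & Wintenberger, 2008) or summable variations, which here means $\alpha>2$ (Fokianos & Truquet, 2019); see also Chazottes et al. (2020). Square-summable variations, which here means $\alpha>3/2$, give uniqueness (Johansson & Öberg, 2003) and mixing rates in terms of the variations (Gallesco & Takahashi, 2020). Theorem 1 reaches the decay rate of the individual Jacobians. Its proof combines the doubling argument of Ibragimov (1975) with a block criterion in the spirit of Dobrushin & Shlosman (1985).

**Recurrent networks.** Miller & Hardt (2019) study contracting recurrent models. Zhao et al. state that bounded continuous activations suffice for geometric ergodicity. This needs a further hypothesis, since $s_t=\tanh(2s_{t-1})$, $y_t=s_t+\varepsilon_t$ has several stationary solutions. We do not use their ergodicity results.

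## 2 Memory Property of Nonlinear Networks

### 2.1 Background

A *past* is a sequence $x=(x_1,x_2,\dots)$, where $x_k\in\mathbb R^p$ is the value at lag $k$. A network $f$ generates the process

$$y_t=f(y_{t-1},y_{t-2},\dots)+\varepsilon_t, \tag{1}$$

where the $\varepsilon_t$ are i.i.d. and each is independent of the past. We say that $f$ has *decay exponent* $\alpha$ if, for some $C$,

$$|f(x)-f(x')|\le C\sum_{k\ge1}k^{-\alpha}|x_k-x'_k|$$

on the pasts with $\sum_k k^{-\alpha}|x_k|<\infty$. For smooth networks this is a uniform bound on the Jacobians.

**Definition 1.** A stationary scalar series with autocovariance $\gamma$ has *short memory* if $\sum_k|\gamma(k)|<\infty$ and $\sum_k\gamma(k)>0$. It has *long memory with parameter* $d\in(0,1/2)$ if the sum of $n$ consecutive values has variance $n^{1+2d+o(1)}$.

In the second case the Cesàro sums of $\gamma$ diverge to $+\infty$ like $n^{2d+o(1)}$.

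Linear networks need exact tuning. Let $f(x)=\sum_kA_kx_k$ with $\sum_k\|A_k\|<\infty$, and suppose that $I-\sum_kA_k$ is invertible. Then any stationary solution with finite variance has a bounded spectral density near zero, so its partial sums have variance $O(n)$.

### 2.2 Networks with Short Memory

**Assumption 1.** The noise has finite variance and a positive density $\pi$. The function $\log\pi$ is locally Lipschitz, and $|\nabla\log\pi(u)-\nabla\log\pi(u')|\le C(1+|u-u'|)$ almost everywhere.

This covers the noise laws associated with the $l_1$, $l_2$, Huber and quantile losses.

**Theorem 1.** *Under Assumption 1, let $f$ be bounded with decay exponent $\alpha>3/2$. Then (1) has a unique stationary solution in law. Its autocovariance matrices are $O(k^{-\alpha})$, and every coordinate has short memory.*

No smallness condition is imposed on $f$. The rate is attained when one coordinate is pure noise and a second is driven by $\sum_kk^{-\alpha}\tanh(\cdot)$ of the lags of the first.

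In particular, consider an RNN or LSTM whose state map is a uniform contraction and is Lipschitz in the input. With a bounded Lipschitz readout it has short memory, whatever the size of its input and output weights.

## 3 Long Memory Recurrent Networks

### 3.1 The Normalized Filter Bank

Take $p=2$ and standard Gaussian noise. Let $N(u)=u/\max(1,|u|)$ be the projection onto the unit disc. The network has one unit for each $j\ge1$:

$$F^{(j)}_t=N\Big(\big(1-\tfrac1{T_j}\big)F^{(j)}_{t-1}+\tfrac1{T_j}\,y_t\Big),\qquad f(y_t,y_{t-1},\dots)=g(y_t,y_{t-1},\dots)+\sum_{j\ge1}h_j\,N\big(F^{(j)}_t/r_j\big). \tag{2}$$

Each recursion is a contraction, so $F^{(j)}_t$ is a well-defined function of the past. The unit computes a moving average, normalizes it and feeds it back with gain $h_j$.

Fix $d\in(0,1/2)$, a tolerance $K\ge2$ and an integer $\Lambda$. Put $\tau_j=\Lambda^{j^3}$ for $j\ge0$. The only requirement on the weights is

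$$\frac{T_j}{\tau_{j-1}^{d}\tau_j^{1-d}},\quad \frac{h_j}{\tau_{j-1}^{-d}\tau_j^{d-1/2}},\quad \frac{r_j}{\tau_{j-1}\tau_j^{d-3/2}}\ \in\ [1/K,K]. \tag{3}$$

The term $g$ is an optional short-range network running in parallel, and $g=0$ is allowed. We assume that $|g|\le1$, that $g$ commutes with the orthogonal group $O(2)$ acting on all lags, and that

$$|g(x)-g(x')|\le\sum_k\kappa_k\min(|x_k-x_k'|,K),\qquad \sum_k\kappa_k\le\tfrac13,\qquad \kappa_k\le Ke^{-k/K}. \tag{4}$$

### 3.2 Memory Property

**Theorem 2.** *For every $d\in(0,1/2)$ and $K\ge2$ there is $\Lambda_0$ such that the following holds for all $\Lambda\ge\Lambda_0$, all weights satisfying (3) and all $g$ as above.*

1. *The network (2) is bounded and has decay exponent $\alpha$ for every $\alpha<1+d$.*
2. *The process (1) has a unique stationary solution in law, and this solution is mixing.*
3. *Both coordinates of the solution have long memory with parameter $d$.*

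**Corollary 1.** *With standard Gaussian noise in $\mathbb R^2$, bounded networks with decay exponent $\alpha$ can generate long memory for every $\alpha<3/2$, and for no $\alpha>3/2$.*

With $K=2$, for example, every $T_j$, $h_j$ and $r_j$ can be a power of two. Theorem 1 shows that infinitely many units are necessary.

Informally, the mechanism is as follows. Suppose that the first $j$ units turn a small constant input $H$ into a mean output $\chi H$, with $\chi\approx\tau_j^d$. The next unit pushes with fixed strength $h$ in the direction of its own average. That average therefore settles on the circle of radius $\chi h$, where the loop gain is one *whatever the values of $\chi$ and $h$*. By symmetry the angle feels no restoring force, and it diffuses on the time scale $(hT)^2\approx\tau_{j+1}$. Beyond that scale the enlarged network is again an amplifier, now with gain about $\chi h^2T\approx\tau_{j+1}^d$. The proof in Appendix A.3 makes this step quantitative, uniformly in $j$.

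## 4 Conclusion

Polynomially decaying Jacobians can produce statistical long memory in a bounded nonlinear network without exact tuning of its gains. This is possible for every decay exponent below $3/2$ and for none above it.

The construction relies on rotation symmetry, so it does not allow an output bias. Its time scales are widely separated, and we have not estimated $\Lambda_0$. We leave open the case $\alpha=3/2$, and whether normalizing a single fractional filter has the same effect.

## References

- Berger, N., Hoffman, C., Sidoravicius, V. (2018). Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory Dynam. Systems* 38.
- Bramson, M., Kalikow, S. (1993). Nonuniqueness in $g$-functions. *Israel J. Math.* 84.
- Chazottes, J.-R., Gallo, S., Takahashi, D. (2020). Optimal Gaussian concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633.
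- Dobrushin, R., Shlosman, S. (1985). Constructive criterion for the uniqueness of Gibbs field. In *Statistical Physics and Dynamical Systems*.
- Doukhan, P., Wintenberger, O. (2008). Weakly dependent chains with infinite memory. arXiv:0712.3231.
- Fernández, R., Maillard, G. (2005). Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. arXiv:math/0305026.
- Fokianos, K., Truquet, L. (2019). On categorical time series models with covariates. arXiv:1709.09372.
- Gallesco, C., Takahashi, D. (2020). Mixing rates for potentials of non-summable variations. arXiv:2006.06824.
- Giraitis, L., Surgailis, D., Škarnulis, A. (2018). Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. *Econometric Theory* 34.
- Gordin, M. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.
- Hammond, A., Sheffield, S. (2013). Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157.
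- Hosking, J. (1981). Fractional differencing. *Biometrika* 68.
- Hulse, P. (2006). An example of non-unique $g$-measures. *Ergodic Theory Dynam. Systems* 26.
- Ibragimov, I. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20.
- Iqbal, N., Keller, T. A., Song, Y., Miyato, T., Welling, M. (2026). Spontaneous symmetry breaking and Goldstone modes for deep information propagation. arXiv:2605.14685.
- Johansson, A., Öberg, A. (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.* 10.
- McClain, K., et al. (2026). A minimal mechanism to generate long timescales without fine tuning. arXiv:2608.21586.
- Miller, J., Hardt, M. (2019). Stable recurrent models. arXiv:1805.10369.
- Mo, H. H. (2026). Symmetry, defects, and diffusion in continuous-memory recurrent networks. arXiv:2605.03338.
- Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
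- Zhao, J., Huang, F., Lv, J., Duan, Y., Qin, Z., Li, G., Tian, G. (2020). Do RNN and LSTM have long memory? *ICML*; arXiv:2006.03860.

## A Detailed Theoretical Results

### A.1 Preliminaries

Write $P_x$ for the law of $(y_t)_{t\ge1}$ given the past $x$. Total variation (TV) is the supremum over events. We use three coefficients.

- $\beta(n)$ is the largest TV distance between the laws of $(y_t)_{t>n}$ under two pasts.
- $\beta(n;w)$ is the same for the window $n<t\le n+w$.
- $\eta(w)$ is the largest TV distance between $P_x$ and $P_{x'}$ when $x$ and $x'$ agree on lags $1,\dots,w$.

For time-dependent kernels, the suprema include the starting time.

**Lemma 1.** *If $\beta(n;w)\le\theta<1$, then $\beta(k(n+w))\le\theta^k+2\eta(w)/(1-\theta)$.*

*Proof.* Consider an event that depends on times after $n+w+n'$. Its conditional probability given the past at time $n+w$ has oscillation at most $\beta(n')$. Replacing all lags beyond $w$ by fixed values changes this probability by at most $\eta(w)$, and leaves a function of the window. Hence $\beta(n+w+n')\le\theta\beta(n')+2\eta(w)$. Now iterate. ∎

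We also use two standard facts.

**(H)** The affinity $\rho(P,P')=\int\sqrt{dP\,dP'}$ satisfies $\mathrm{TV}\le\sqrt{1-\rho^2}$. The affinity of two path laws is at least the product of uniform lower bounds on their one-step affinities.

**(G)** Suppose that the noise is standard Gaussian and that the conditional means of two processes, evaluated on the same path, differ by $\Delta_t$. Pinsker's inequality gives $\mathrm{TV}\le\frac12(\sum_tE|\Delta_t|^2)^{1/2}$. If $\sum_t|\Delta_t|^2\le1$ surely, the likelihood ratio has second moment at most $e$.

### A.2 Proof of Theorem 1

**Proposition 1.** *Let $a_k=C_0k^{-\alpha}$ with $\alpha>3/2$. Suppose that the transition kernels $\mathcal K_t$ of a process satisfy*

$$\rho\big(\mathcal K_t(\cdot|x),\mathcal K_t(\cdot|x')\big)\ge\exp\Big\{-\Big(\sum_ka_k1_{x_k\ne x_k'}\Big)^2\Big\}.$$

*Let $u_n$ be the supremum of $|E_x\varphi(y_n)-E_{x'}\varphi(y_n)|$ over starting times, over $0\le\varphi\le1$, and over pasts that differ only at lag $1$. Then $\beta(n)\to0$ and $u_n\le A(n+1)^{-\alpha}$, uniformly over such kernels.*

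*Proof.* The tails $\sum_{i\ge k}a_i$ are square summable. By (H), $\eta(0)<1$ and $\eta(w)\to0$. Since $\beta(0;w)\le\eta(0)$, Lemma 1 gives $\beta(n)\to0$.

*Fluctuations of a block.* Call $\Phi(y_1,\dots,y_L)$ Lipschitz if changing one argument changes it by at most $1$. Let $V(L)$ be the largest standard deviation of such a $\Phi$ under any $P_x$. Let $D(L)$ be the largest value of $|E_x\Phi-E_{x'}\Phi|$.

Suppose that $P=(1-\beta)P^*+\beta P^{**}$. The law of total variance gives
$$|E_P\Phi-E_{P^*}\Phi|\le\sqrt{\beta/(1-\beta)}\;\mathrm{sd}_P\Phi .$$
Freeze the first $w$ arguments of $\Phi$, and apply this inequality to the common part of the two laws of the remaining arguments. Since $\beta(w)\to0$, for every $\epsilon>0$ there is $C_\epsilon$ with
$$D(L)\le\epsilon V(L)+C_\epsilon .$$

For a Lipschitz function of $2L$ arguments, the conditional mean given the first $L$ is within $D(L)$ of a Lipschitz function of those $L$. Therefore $V(2L)^2\le V(L)^2+(V(L)+D(L))^2$, and so
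$$V(2L)\le(\sqrt2+\epsilon)V(L)+C_\epsilon .$$
Along powers of two it follows that $D(L)\le L^{1/2+o(1)}$.

*A renewal inequality.* Put $u_0=1$ and $u_n=0$ for $n<0$. Fix $n>L$, and let $\psi_l$ be the conditional mean of $\varphi(y_n)$ given the history up to time $l\le L$.

Changing $y_t$, with $t\le l$, changes the kernel at time $s>l$ by at most $\sqrt2a_{s-t}$ in TV. Replacing these kernels one at a time shows that $\psi_l$ changes by at most $\sqrt2\sum_{s>l}a_{s-t}u_{n-s}$. Hence the oscillation of $L^{-1}\sum_{l=1}^L\psi_l$ in $y_t$, for $0\le t\le L$, is at most
$$\sqrt2\sum_{k\ge1}a_k\min(k/L,1)\,u_{n-t-k}.$$
This average has the same mean as $\varphi(y_n)$. A change of $y_0$ affects that mean directly, and also through the law of $y_1,\dots,y_L$. Thus

$$u_n\le\max_{0\le t\le L}\sum_{k\ge1}c_ku_{n-t-k},\qquad c_k=\sqrt2\,(1+D(L))\,a_k\min(k/L,1).$$

We have $\sum_ka_k\min(k/L,1)=O(L^{-\delta})$ for some $\delta>1/2$. So we can fix $L$ with $\sum_kc_k\le2^{-\alpha-1}$.

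We prove $u_n\le A(n+1)^{-\alpha}$ by induction. For large $A$ it holds when $n<4L$. For $n\ge4L$, the terms with $k\le n/4$ contribute at most $\frac A2(n+1)^{-\alpha}$. The other terms contribute at most
$$C(n+1)^{-\alpha}\sum_{i\ge0}\min\big(1,A(i+1)^{-\alpha}\big)\le C'A^{1/\alpha}(n+1)^{-\alpha}.$$
This is at most $\frac A2(n+1)^{-\alpha}$ for large $A$. ∎

*Proof of Theorem 1.* We first reduce to bounded values. Let $|f|\le M$. Take a probability density $q$ with $\sqrt q$ smooth, which is positive exactly on an open ball of radius $2M+2$ about the origin. Attach to each $\varepsilon_t$ a variable $U_t$, with joint density
$$\pi(\varepsilon)\,\frac{q(\varepsilon-u)\pi(u)}{(q*\pi)(\varepsilon)} .$$
Given $U_t=u$, the difference $\varepsilon_t-U_t$ has density proportional to $q(v)\,\pi(u+v)/(q*\pi)(u+v)$. By Assumption 1, the last ratio has a bounded logarithmic gradient.

The square roots of these conditional densities therefore have gradients bounded in $L^2$, and the densities are comparable to $q$, uniformly in $u$. So their shifts by $z$ and $z'$ have affinity at least $e^{-C|z-z'|^2}$ whenever $|z|,|z'|\le M$. Conditionally on $U=(U_t)$, the process $y_t-U_t$ takes values in a fixed ball and satisfies Proposition 1, with constants that do not depend on $U$.

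Start this conditional process from zero at time $-n$. Because $\beta(n)\to0$, its law converges as $n\to\infty$, and the limit gives a stationary solution. Any stationary solution, augmented by $U$, has this same conditional law. This proves existence and uniqueness.

Let $\psi_k(x)=E_xy_k$, and let $x,x'$ differ only at lag $1$, by a vector $\Delta$. If $|\Delta|\le1$, apply Proposition 1 with the past values of $U$ set equal to $x$, and average over the future values. For larger $\Delta$, use unit steps. Since $\psi_k$ is bounded, we get

$$|\psi_k(x)-\psi_k(x')|\le C\min\{1,(1+|\Delta|)k^{-\alpha}\}. \tag{5}$$

Put $\mathcal G_s=\sigma(y_t,U_t:t\le s)$ and $\mathcal P_s=E(\cdot|\mathcal G_s)-E(\cdot|\mathcal G_{s-1})$. By (5), $\|\mathcal P_sy_n\|_2\le C(n-s+1)^{-\alpha}$.

As $s\to-\infty$, $E(y_n|\mathcal G_s)$ is uniformly approximated by a function of $(U_t)_{t\le s}$, because $\beta\to0$. Its limit is thus constant by Kolmogorov's zero–one law. Orthogonality now gives
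$$\|\mathrm{Cov}(y_0,y_n)\|\le C\sum_{k\ge1}k^{-\alpha}(n+k)^{-\alpha}=O(n^{-\alpha}).$$

For a given coordinate, $\sum_k\gamma(k)$ is the mean conditional variance, given $\mathcal G_{-1}$, of that coordinate of $y_0+\sum_{k\ge1}\psi_k(y_0,y_{-1},\dots)$, with the series centered. By (5), the series varies by $O(1+|y_0|^{1/\alpha})$ as $y_0$ varies. It cannot cancel $y_0$, whose conditional density is positive everywhere. Hence $\sum_k\gamma(k)>0$. ∎

### A.3 Proof of Theorem 2

Let $f_j$ consist of $g$ and the first $j$ units. Write $S_n=\sum_{t=1}^ny_t$ and $W_n=\sum_{t=1}^n\varepsilon_t$.

The zero past is invariant under $O(2)$. So for the process generated by $f_j$ we have $E_0S_n=0$, and we can define scalars $\Gamma_j\ge0$ and $\chi_j$ by
$$E_0S_nS_n^\top=n\Gamma_j^2I,\qquad E_0S_nW_n^\top=n\chi_jI\qquad\text{at }n=\tau_{j+1}.$$
By Cauchy–Schwarz, $\chi_j\le\Gamma_j$.

**Proposition 2.** *There is an integer $L=L(K)$ such that, for all large $\Lambda$ and all $j\ge0$, the process generated by $f_j$ satisfies the following with $\ell_j=L^{(j+1)^2}$.*

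- **(a)** $\beta(\ell_j\tau_j)\le1/2$.
- **(b)** $P_x\big(\max_{t\le\tau_j}|S_t|>\ell_j\tau_j^{1/2+d}\big)\le1/2$ *for every past $x$.*
- **(c)** $\tau_j^d/\ell_j\le\chi_j\le\ell_j\tau_j^d$ *and* $\Gamma_j\le3\cdot2^j\chi_j$.

**The case $j=0$.** Here $\tau_0=1$. Part (a) follows from (4), (H) and Lemma 1 for large $L$, and (b) is clear. By (4), $\|\partial S_n/\partial\varepsilon_s-I\|\le\sum_{k\ge1}3^{-k}=1/2$ almost everywhere. Gaussian integration by parts gives $\chi_0\in[1/2,3/2]$, and the Gaussian Poincaré inequality gives $\Gamma_0\le3/2$. We also take $L\ge100K^4$.

**Conventions for the inductive step.** Assume (a)–(c) at level $j$. Write $\tau,\ell,\chi,\Gamma$ for the level-$j$ quantities, and $T,h,r,F_t$ for those of unit $j+1$. Put $\tau'=\tau_{j+1}$ and $Q=\tau'/\tau$. Then
$$Q\ge\Lambda^{(j+1)^2},\qquad \tau'\le Q^{j+1},\qquad \tau_{j+2}/\tau'\le Q^7 .$$

In Steps 1–6, $o(1)$ refers to $\Lambda\to\infty$, uniformly in $j$, the weights and the past. In particular, $\ell$, $2^j$, $K$ and $\log Q$ are all $Q^{o(1)}$.

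A quantity is *negligible* if it is at most $\exp(-c\log^3Q)$, where $c>0$ does not depend on $j$. It stays negligible after multiplication by any fixed power of $\tau'$. We write *w.o.p.* (with overwhelming probability) for "outside an event of negligible probability".

All time horizons and moments below are polynomial in $\tau'$, so such events affect expectations negligibly. In martingale arguments, we truncate the increments at their w.o.p. bounds and stop at the first failure of a stated hypothesis.

Fix $\sigma>0$ sufficiently small compared with $\min(d,\frac12-d)$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le Q^{C\sigma}Y$ for an absolute constant $C$. We write $X\approx Y$ if this holds in both directions. Set
$$b=\lceil\ell\tau\log^7Q\rceil,\qquad B=\lceil Q^\sigma\tau\rceil,\qquad a=Q^{2\sigma}\tau^{1/2+d}.$$
By (3), $h\sqrt B\approx Q^{d-1/2}$, which is small.

**Step 1: consequences of the hypothesis.** Let $P^H$ be the law generated by $f_j+H$, where $H$ is a constant with $|H|\le h$.

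*Mixing.* The units of $f_j$ forget exponentially, with time constants at most $\tau$. By (4) and (G), $\eta(w)$ is therefore negligible for $w=\lceil\tau\log^3Q\rceil$. By (a) and (G), $\beta(\ell\tau;w)\le2/3$ under $P^H$. Lemma 1 gives

$$\beta(b)\text{ is negligible under }P^H. \tag{6}$$

*Size of sums.* Apply (b) at the successive times when $S$ has moved by more than $\ell\tau^{1/2+d}$. The chance of $k$ such moves within time $\tau$ is at most $2^{-k}$, and $|y_t|\le\log^2Q$ w.o.p. So, w.o.p.,

$$\max_{t\le3b}|S_t|\le Q^{o(1)}\tau^{1/2+d},\qquad \max_{t\le2B}|S_t|\le a. \tag{7}$$

By (G), these bounds persist when any predictable input of size at most $2h$ is added to $f_j$.

*Moments.* For $n\le\tau'$ and every past $x$, we claim that

$$\begin{aligned}|E_xS_n|&\le Q^{o(1)}\tau^{1/2+d},\\ E_xS_nS_n^\top&=n\Gamma^2I+O(Q^{o(1)}\tau^{1+2d}),\\ E_xS_nW_n^\top&=n\chi I+O(Q^{o(1)}\tau^{1+d}).\end{aligned} \tag{8}$$

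Let $Z_n=(\tau^{-d}S_n,W_n)$ and $C_n(x)=E_xZ_nZ_n^\top$, for $n\le\tau'^2$. For $n\le2b$, (7) bounds the $L^2$ norm of $Z_n$ by $Q^{o(1)}\sqrt\tau$.

For $n>2b$, the increment $Z_n-Z_{2b}$ is a function of $y_{b+1},\dots,y_n$ up to a negligible error. By (6), its first two moments depend negligibly on $x$, and its mean vanishes at $x=0$. Hence $|E_xZ_n|\le Q^{o(1)}\sqrt\tau$. Conditioning at time $2b$, and at time $n$, gives
$$C_n(x)=C_n(0)+O(Q^{o(1)}\tau),\qquad C_{n+n'}(0)=C_n(0)+C_{n'}(0)+O(Q^{o(1)}\tau).$$
Evaluating $C_{n\tau'}(0)$ in two ways proves (8). This argument used only (a) and (b).

*Response.* Define $R(H)=E_0^H(S_{2B}-S_B)/B$. By (6), any other past gives the same value up to a negligible error. By symmetry, $R(H)$ is a multiple of $H$, with a coefficient depending only on $|H|$.

The likelihood ratio of $P^H$ to $P$ on $2B$ steps is $1+H\cdot W_{2B}+O(B|H|^2)$ in $L^2$. From (7), (8) and (c) we obtain
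$$R(H)=(1+o(1))\chi H .$$

Let $\mu$ be the value of $|R(H)|$ at $|H|=h$. Put
$$\lambda=B/T,\qquad v=\Gamma^2B/(\mu T)^2 .$$
Then $\mu=Q^{o(1)}\tau'^{\,d-1/2}$, $B/v=Q^{o(1)}\tau'$ and $T=Q^{-d+o(1)}\tau'$. Moreover,

$$\lambda\approx Q^{d-1},\qquad v\approx Q^{-1},\qquad a/T\approx\mu Q^{-1/2},\qquad r\approx\mu/Q,\qquad h^2T\approx Q^d .$$

**Step 2: one block of the enlarged network.** From now on the process is generated by $f_{j+1}$. It is the level-$j$ process with the added input $H(F_{t-1})$, where $H(F)=hN(F/r)$.

Let $Y_k=S_{(k+1)B}-S_{kB}$, and let $E_k$ denote conditional expectation at time $kB$. Following Gordin (1969), we use the corrector $c_k=E_kY_k$. Comparison with level $j$, using (G) and (6)–(8), gives
$$|c_k|\le Q^{o(1)}\tau^{1/2+d},\qquad |E_kY_{k+1}|\lesssim ah\sqrt B\lesssim\mu B .$$

The variable $Y_k+c_{k+1}-c_k$ has conditional mean $E_kY_{k+1}$. Since $a\sqrt{T/B}\lesssim\mu T$, Azuma's inequality yields, w.o.p.,

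$$|S_t-S_s|\lesssim\mu\max(t-s,T)\qquad(0\le s<t\le Q\tau'). \tag{9}$$

By summation by parts, the moving average started from zero stays $\tilde O(\mu)$ and is never clipped. By contraction, $|F_t|\le e^{-t/T}|F_0|+\tilde O(\mu)$. So after time $T\log^3Q$ we have $|F_t|\lesssim\mu$, and the clipping in the recursion is inactive, w.o.p.

Consider a block that starts with $F=F_{kB}$ satisfying $|F|\lesssim\mu$. By (7), $F_t$ moves by $\tilde O(\mu Q^{-1/2})$ during the next $2B$ steps, w.o.p. Define $G_k=F_{kB}+c_k/T$, so that $G_k=F+\tilde O(\mu Q^{-1/2})$. Its increment satisfies, w.o.p.,

$$\Delta G=\frac{Y_k+c_{k+1}-c_k}{T}-\lambda F+\tilde O(\mu Q^{d-3/2}),\qquad |\Delta G|\lesssim\mu Q^{-1/2}.$$

Put $\phi=\max(|F|,\mu Q^{-1/2})$. We have $|H(F')-H(F)|\le2h\min(1,|F'-F|/|F|)$. By (G), the law of the next $2B$ steps is thus within $\tilde O(Q^{d-1}\mu/\phi)$ of $P^{H(F)}$ in TV. Multiplying by $a/T$, we get

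$$E_k\Delta G=\lambda\big(R(H(F))-F\big)+\tilde O(Q^{d-3/2}\mu^2/\phi). \tag{10}$$

Also, $\Delta G-Y_k/T$ has conditional $L^2$ norm at most $Q^{-\sigma/2+o(1)}\mu\sqrt v$. Let $\Delta W$ be the sum of the noise over the block. It differs from the sum of the level-$j$ residuals by at most $Bh$. Hence (8) and (G) give

$$E_k\Delta G\,\Delta G^\top=\mu^2v\big(I+O(Q^{-\sigma/3})\big),\qquad E_k\Delta G\,\Delta W^\top=\frac{\chi B}{T}\big(I+O(Q^{-\sigma/3})\big). \tag{11}$$

**Step 3: the radius.** While $|G_k|\le\mu Q^{-d/4}$, the vector $R(H(F))-F$ is a nonnegative multiple of $F$. Then (10) and (11) give
$$E_k|G_{k+1}|^2-|G_k|^2\ge2\mu^2v(1+o(1))-\tilde O(\mu^2Q^{d-3/2})\ge\mu^2v .$$
The mean time to leave this disc is therefore at most $4Q^{-d/2}B/v$. By repetition, it is left w.o.p. within time $Q^{-d/2+o(1)}\tau'$.

While $|G_k|\ge\mu Q^{-d/4}/2$, we have $|F|\ge r$, and so $R(H(F))=\mu F/|F|$. For $X_k=|G_k|/\mu-1$, Taylor's formula and (10) give
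$$E_k\Delta X=-\lambda X_k+\tilde O(\lambda Q^{-d/2}),\qquad |\Delta X|\lesssim Q^{-1/2}.$$
Apply Azuma's inequality with weights $(1-\lambda)^i$, starting from a block $k_1$ with $|G_{k_1}|\ge\mu Q^{-d/4}$. W.o.p.,

$$X_k=(1-\lambda)^{k-k_1}X_{k_1}+\tilde O(Q^{-d/2}). \tag{12}$$

In particular, the process does not leave the region where this estimate applies.

Let $k_0=\lceil Q^{-d/3}\tau'/B\rceil$ and $t_0=k_0B$. From any past we conclude that, w.o.p.,

$$|F_t|=\mu\big(1+\tilde O(Q^{-d/2})\big)\qquad(t_0\le t\le Q\tau'). \tag{13}$$

In this range the recursion for $F$ gives

$$S_t=S_{t_0}+T(F_t-F_{t_0})+\sum_{s=t_0}^{t-1}F_s. \tag{14}$$

Combining (9), (13) and (14), we find $\max_{t\le\tau'}|S_t|\le2\mu\tau'\le4K\ell\tau'^{\,1/2+d}$ w.o.p. This proves **(b)** at level $j+1$.

**Step 4: the angle.** Identify $\mathbb R^2$ with $\mathbb C$, and write $G_k/|G_k|=e_k=e^{i\vartheta_k}$. Suppose that the radius is as in (13), and expand $\Delta\vartheta=\operatorname{Im}\log(1+\Delta G/G_k)$ to second order.

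The main term of (10) is parallel to $F$, whose direction is within $\tilde O(Q^{-1/2})$ of $e_k$. The main term of the covariance in (11) is isotropic, so it does not contribute to the mean of the complex square $(\Delta G)^2$. Therefore

$$E_k\Delta\vartheta=O(vQ^{-\sigma/3}),\qquad E_k(\Delta\vartheta)^2=v\big(1+O(Q^{-\sigma/3})\big),\qquad |\Delta\vartheta|\lesssim Q^{-1/2}\ \text{w.o.p.} \tag{15}$$

**Step 5: mixing.** Run independent copies from two arbitrary pasts. Let $\omega_k$ be the difference of their angles, with $\omega_{k_0}\in[0,2\pi)$. Until $\omega_k$ leaves $(0,2\pi)$, (15) shows that $\omega_k(2\pi-\omega_k)$ decreases in conditional mean by at least $v$ per block. So with probability at least $3/4-o(1)$ it leaves within $40/v$ blocks. Since $\chi\le\Gamma$, these blocks take time at most $80K^4\tau'$.

At that moment the two angles agree to within $\tilde O(Q^{-1/2})$. By (6) and (G), we can couple the next $2b$ steps so that the last $b$ outputs coincide with probability $1-o(1)$. Restart the clock there. The two states $F_0,F_0'$ then satisfy the radial bound in (13), and $D=F_0'-F_0$ satisfies
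$$|D|\lesssim\mu Q^{-d/2},\qquad |F_0\wedge D|\lesssim\mu^2Q^{-1/2},$$
where $\wedge$ is the determinant.

We compare the two futures by (G), evaluating both networks on a path generated from the first past. The difference in $f_j$ has a negligible sum of squares, because the pasts agree on $b$ lags.

For $t\le T\log^3Q$, (12), (15) and Azuma's inequality give $|F_t-F_0|\lesssim\mu Q^{-d/2}$ w.o.p. Also $F_t'=F_t+(1-1/T)^tD$. Hence
$$|F_t\wedge F_t'|\le|F_0\wedge D|+|F_t-F_0|\,|D|\lesssim\mu^2Q^{-d},$$
and so $|H(F_t)-H(F_t')|\lesssim hQ^{-d}$. These times contribute $\tilde O(h^2TQ^{-2d})=\tilde O(Q^{-d})$ to the sum of squares.

At later times the difference is at most $2(h/r)e^{-t/T}$, which contributes negligibly. The two futures are therefore within $o(1)$ in TV. Thus $\beta(100K^4\tau')\le1/4+o(1)$, which proves **(a)** at level $j+1$.

**Step 6: variance and gain.** Put $J=k_0+\lceil Q^{\sigma/4}/v\rceil$ and $n=JB=Q^{\sigma/4+o(1)}\tau'$. Let $\xi_k=e_{k+1}-E_ke_{k+1}$ and $\mathcal M=\sum_{k_0\le k<J}\xi_k$. By (15),
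$$e_{k+1}-e_k=-\tfrac v2e_k+\xi_k+O(vQ^{-\sigma/3}).$$
Summing gives $\frac v2\sum_{k_0\le k<J}e_k=\mathcal M+O(1)$.

By (9), (13) and (14), we also have $S_n=\mu B\sum_{k_0\le k<J}e_k+o(\mu B/v)$ w.o.p. Hence

$$S_n=\frac{2\mu B}{v}\big(\mathcal M+O(1)\big)\quad\text{in }L^2. \tag{16}$$

Up to an $L^2$ error $\tilde O(Q^{-d/2}\sqrt v)$, the increment $\xi_k$ is the projection of $\Delta G/\mu$ on the line orthogonal to $e_k$. By (11) and the orthogonality of martingale increments,
$$E|\mathcal M|^2=(1+o(1))Jv,\qquad E\,\mathcal M\cdot W_n=(1+o(1))\frac{J\chi B}{\mu T}=(1+o(1))\frac\chi\Gamma\sqrt{Jv}\,\sqrt n .$$
Since $(\chi/\Gamma)\sqrt{Jv}\ge Q^{\sigma/8-o(1)}$, the $O(1)$ term in (16) is of lower order in both moments. We obtain
$$\frac{E_0|S_n|^2}{2n}=(1+o(1))\frac{2\mu^2B}{v},\qquad \frac{E_0\,S_n\cdot W_n}{2n}=(1+o(1))\frac{\chi B}{vT}.$$

Parts (a) and (b) are now known at level $j+1$, so (8) applies there. At this $n$, its error terms have relative size $Q^{-\sigma/4+o(1)}$. Substituting $B/v=(\mu T/\Gamma)^2$ and $\mu=(1+o(1))\chi h$ yields

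$$\chi_{j+1}=(1+o(1))\,\chi\,(\chi/\Gamma)^2\,h^2T,\qquad \frac{\Gamma_{j+1}}{\chi_{j+1}}=(\sqrt2+o(1))\frac\Gamma\chi .$$

By (3), $h^2T/Q^d\in[K^{-3},K^3]$. Thus $\chi_{j+1}/(\chi Q^d)$ lies between $1/(18\cdot4^jK^3)$ and $2K^3$. Since $\ell_{j+1}/\ell_j=L^{2j+3}$, this proves **(c)** at level $j+1$ and completes the proof of Proposition 2. ∎

*Proof of Theorem 2.* Fix a large $\Lambda$. From here on, asymptotics are as $j\to\infty$ or $n\to\infty$. We write $Q_j,b_j,B_j,a_j$ for the quantities of the step from $j$ to $j+1$.

*Part 1.* The gains $h_j$ are summable, so $f$ is bounded. Since $N$ is 1-Lipschitz, the Lipschitz constant of $f$ at lag $k$ is at most
$$\kappa_k+\sum_j\frac{h_j}{r_jT_j}e^{-(k-1)/T_j}.$$
By (3), $h_j/r_j=T_j^{-d+o(1)}$. Hence $\sum_j(h_j/r_j)T_j^{\alpha-1}<\infty$ for $\alpha<1+d$, and the displayed bound is $O(k^{-\alpha})$.

*Part 2.* The units beyond $j$ add a predictable input of size at most $2h_{j+1}$. By (G), the full process and the level-$j$ process are within $\tilde O(Q_j^{d-1/2})$ in TV over $2B_j$ steps, from every past.

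By (6), the full process therefore has $\beta(b_j;b_j)\to0$. Hence $\beta(n;w)\to0$ as $n\to\infty$, for each fixed $w$. The processes started at time $-n$ consequently converge in law to a stationary process. It solves (1), because $f$ is uniformly approximated by functions of finitely many lags. The same convergence shows that the stationary solution is unique and mixing.

*Part 3.* By uniqueness, the solution is invariant under $O(2)$. So it is centered, and its two coordinates have the same law. Condition on the past, and use (7), (8), (c) and the comparison in Part 2. This gives
$$\max_{t\le2B_j}\|S_t\|_2\le2a_j,\qquad \|S_{B_j}\|_2^2\ge\Gamma_j^2B_j\ge\tau_j^{1+2d}.$$

Let $B_j\le n<B_{j+1}$. Since $\tau_{j+3}=\tau_j^{1+o(1)}$, the first bound gives
$$\|S_n\|_2\le2a_{j+1}=n^{1/2+d+o(1)}.$$

For the lower bound, cut $B_{j+2}$ steps into blocks of length $n$ and a remainder. Stationarity and the triangle inequality give
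$$\tau_{j+2}^{1/2+d}\le\frac{B_{j+2}}n\,\|S_n\|_2+2a_{j+1}.$$
Here $a_{j+1}=o(\tau_{j+2}^{1/2+d})$ and $B_{j+2}=n^{1+o(1)}$. So $\|S_n\|_2\ge n^{1/2+d-o(1)}$.

Each coordinate of $S_n$ therefore has variance $n^{1+2d+o(1)}$. ∎
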